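# A cube law for empirical copula processes under long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under long-range dependence the empirical copula can converge faster than the marginal empirical distribution functions, because ranks do not register all fluctuations of the margins. We determine how large this gain can be. Consider any stationary ergodic bivariate sequence whose copula is real-analytic in the open unit square and is not the independence copula. If the empirical copula converges in mean at rate $n^{-\kappa}$, then both margins converge in probability at rate $n^{-\kappa/3}$, outside a discrete set of quantile levels. No model for the serial dependence is assumed. The factor three is optimal for every Gaussian copula with $0<|\rho|<1$: we give a long-memory Gaussian series whose sequential empirical copula process converges weakly at exactly the cube of the marginal rate. Unless the copula solves an explicit differential equation, three can be replaced by two, and two is optimal for Clayton copulas.

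## 1 Introduction

A bivariate distribution function $F$ with continuous margins $F_1,F_2$ has a unique copula $C$, given by $F(x_1,x_2)=C(F_1(x_1),F_2(x_2))$. From a stationary sample of size $n$ one estimates $C$ by the empirical copula $C_n$, which depends only on the ranks. The sequential empirical copula process is

$$
\mathbb C_{\lfloor nz\rfloor}(\mathbf u)=\frac{\lfloor nz\rfloor}{q_n}\{C_{\lfloor nz\rfloor}(\mathbf u)-C(\mathbf u)\},\qquad \mathbf u\in[0,1]^2,\ z\in[0,1], \tag{1.1}
$$

where the normalization $q_n$ reflects the serial dependence.

For independent observations, $q_n=\sqrt n$ and the limit is Gaussian; see Rüschendorf (1976) and Segers (2012). Bücher and Volgushev (2013) treat weak dependence through Hadamard differentiability, and note that their method also applies at other rates. Under long-range dependence, empirical processes converge more slowly and their limits are Hermite processes; see Dehling and Taqqu (1989) and Marinucci (2005). Beran (2016) constructs long-memory series with any prescribed copula, and Simayi (2018) studies (1.1) for these series.

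These results normalize $C_n-C$ at the rate of the ordinary empirical process. Under long memory the resulting limit can be identically zero. For example, the leading fluctuation of a Gaussian series is a translation, which leaves the ranks unchanged. A related effect is known for empirical processes with estimated location and scale; see Beran and Ghosh (1991) and Kulik (2009). Ranking removes not just two parameters but every increasing transformation of each coordinate. We therefore ask: *how much long memory can ranking remove?*

For analytic copulas other than independence, we show that it can at most triple the exponent in the rate of convergence (Theorem 4.1), and that tripling occurs (Theorem 5.4). In particular, if the margins fluctuate at the usual long-memory rate $n^{d-1/2}$, then $\sqrt n$-consistency of $C_n$ is impossible for $d>1/3$ and possible for every $d<1/3$. For Clayton copulas the exact threshold is $d=1/4$. We know of no earlier bound of this kind, even under Gaussian subordination.

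The proof uses the fact that the empirical distribution of a time window is a mixture of those of its subwindows. Distributions with a common copula and different margins usually have mixtures with a different copula. We quantify this obstruction by a compactness argument and Milnor's bound on the components of a real variety. Two further ideas are classical. The third-order condition of Section 2.2 is the flecnode condition from the Cayley–Salmon theory of ruled surfaces, and the summation over scales in Section 4 is modelled on Marchaud's inequality.

Section 2 gives the setting and a rigidity property of analytic copulas. Section 3 proves a deterministic inequality for consecutive blocks. Section 4 derives the cube law, Section 5 proves its sharpness, and Section 6 lists open questions.

## 2 Empirical copulas of stationary sequences

### 2.1 Setting

**Condition 2.1.** The sequence $\mathbf X_t=(X_{t,1},X_{t,2})$, $t\ge1$, is strictly stationary and ergodic, with continuous margins $F_1,F_2$ and copula $C$.

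Put $U_{t,j}=F_j(X_{t,j})$. For $0\le k<l$, let $D_{k:l}$ be the empirical distribution function of $\mathbf U_{k+1},\dots,\mathbf U_l$, with margins $D_{k:l,1}$ and $D_{k:l,2}$. The empirical copula of this window is $C_{k:l}=D_{k:l}(D_{k:l,1}^{-1},D_{k:l,2}^{-1})$. We write $D_n$, $D_{n,j}$, $C_n$ for the window $0:n$. Almost surely, whether or not there are ties,

$$
D_{k:l}(u,v)=C_{k:l}\big(D_{k:l,1}(u),D_{k:l,2}(v)\big). \tag{2.1}
$$

Throughout, $\|\cdot\|$ is the supremum norm, $|\cdot|$ is the maximum norm of a vector, and $K$ is a constant that may change from line to line.

**Condition 2.2.** The copula $C$ is real-analytic on $(0,1)^2$ and differs from $\Pi(u,v)=uv$.

This covers the Gaussian, Student, Gumbel, Frank and Plackett families and the Clayton family with positive parameter, apart from independence and the Fréchet bounds.

Under Condition 2.2, none of the partial derivatives $C_{uu},C_{uv},C_{vv}$ vanishes identically. Indeed, $C_{uu}\equiv0$ or $C_{vv}\equiv0$ would give $C=\Pi$, and $C_{uv}$ integrates to one. Hence the open set

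$$
\mathcal A=\{u\in(0,1): C_{uu}(u,v)\neq0\text{ for some }v\}
$$

has a discrete complement in $(0,1)$. For Gaussian and Clayton copulas, $\mathcal A=(0,1)$.

### 2.2 Rigid grids

For $w\in(0,1)^2$, let $Q_w(a,b)$ and $T_w(a,b)$ be the second and third derivatives of $s\mapsto C(w+s(a,b))$ at $s=0$.

A *grid* is a four-point set $\mathcal G=\{u_1,u_2\}\times\{v_1,v_2\}\subset(0,1)^2$ on which $C_{uu}C_{vv}\ne0$. For $A=(a_1,a_2,b_1,b_2)\in\mathbb R^4$ and $w=(u_i,v_j)$, write $A^w=(a_i,b_j)$. We call the grid

- *2-rigid* if the equations $Q_w(A^w)=0$, $w\in\mathcal G$, force $A=0$;
- *3-rigid* if each $Q_w$, $w\in\mathcal G$, is indefinite, and the equations $Q_w(A^w)=T_w(A^w)=0$, $w\in\mathcal G$, force $A=0$.

Set $m(C)=3$ if there are analytic functions $a,b$ without zeros such that

$$
a(u)^2C_{uu}+2a(u)b(v)C_{uv}+b(v)^2C_{vv}=0 \tag{2.2}
$$

on some open rectangle. Otherwise set $m(C)=2$.

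**Proposition 2.3.** *Under Condition 2.2, every open rectangle $R\subset(0,1)^2$ contains a 2-rigid or a 3-rigid grid. If $m(C)=2$, it contains a 2-rigid grid.*

*Proof.* Shrink $R$ so that $C_{uu}C_{uv}C_{vv}\neq0$ on $R$, and so that the discriminant $C_{uv}^2-C_{uu}C_{vv}$ vanishes either everywhere or nowhere on $R$. If it is negative, every grid is 2-rigid.

Otherwise the null directions of $Q_w$ are $(1,\varrho_\pm(w))$, with $\varrho_\pm$ analytic and nonzero. Shrink $R$ again so that each of the functions $T_w(1,\varrho_\pm(w))$ vanishes everywhere or nowhere. Since the coordinate axes are not null, a nonzero solution $A$ of the four equations $Q_w(A^w)=0$ has no zero coordinate.

Let $\mathcal F\subset\{\varrho_+,\varrho_-\}$. Suppose that every grid in $R$ has such a solution whose four slopes are values of members of $\mathcal F$. Then the product, over $(\varrho_1,\dots,\varrho_4)\in\mathcal F^4$, of

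$$
\varrho_1(u,v)\varrho_2(u',v')-\varrho_3(u,v')\varrho_4(u',v)
$$

vanishes on $R\times R$. By analyticity, one factor vanishes identically. Fixing $u',v'$ shows that some member of $\mathcal F$ has the form $b(v)/a(u)$, so (2.2) holds on $R$. The choice $\mathcal F=\{\varrho_+,\varrho_-\}$ proves the second assertion.

Now suppose that $R$ contains no rigid grid of either kind. For a solution of (2.2), put

$$
p=a(aC_{uu}+bC_{uv})=-b(aC_{uv}+bC_{vv}).
$$

If the discriminant is zero, the solution just found has $p\equiv0$. If it is positive, let $\mathcal F$ consist of the branches on which $T$ vanishes. We obtain a solution with $T_w(a,b)\equiv0$. Applying $a\partial_u+b\partial_v$ to (2.2) gives $T_w(a,b)+2(a'-b')p=0$. So in both cases $a'(u)\equiv b'(v)$ or $p\equiv0$. The second alternative implies the first, because

$$
\partial_v(aC_{uu}+bC_{uv})-\partial_u(aC_{uv}+bC_{vv})=(b'-a')C_{uv}.
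$$

Thus $a$ and $b$ are affine with a common slope $c$, and (2.2) extends to $(0,1)^2$.

Fix $w=(u,v)\in R$ and let $A=(a(u),b(v))$. At $w+sA$ the field $(a,b)$ equals $(1+cs)A$, so $C$ is affine along this line. Let $s_-<0<s_+$ be the parameters at which the line leaves the square. Since $C=\Pi$ on the boundary,

$$
(C-\Pi)(w+sA)=-a(u)b(v)(s-s_-)(s-s_+).
$$

Each of $s_\pm$ equals $(\iota-u)/a(u)$ or $(\iota-v)/b(v)$ with $\iota\in\{0,1\}$. Taking $s=0$, we see that at each point of $R$ the copula agrees with one of the six functions

$$
uv-(\iota-u)(\iota'-v)\ \ (\iota,\iota'\in\{0,1\}),\qquad uv+u(1-u)\frac{b(v)}{a(u)},\qquad uv+v(1-v)\frac{a(u)}{b(v)}.
$$

It therefore agrees with one of them on an open set. Each of them is affine in $u$ or in $v$, contradicting $C_{uu}C_{vv}\neq0$. ∎

## 3 Marginal empirical distributions on consecutive blocks

This section is deterministic. For a function $f$ on a set of integers, write $f[i,j]=(f_j-f_i)/(j-i)$ and $\Delta^2f_i=f_i-2f_{i+1}+f_{i+2}$. For distinct $i,j,k$,

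$$
f[i,k]=\vartheta f[i,j]+(1-\vartheta)f[j,k],\qquad \vartheta=\frac{j-i}{k-i}. \tag{3.1}
$$

**Lemma 3.1.** *Let $J\subset\mathbb Z$ be a finite set with at least 376 elements, and let $x,y,g:J\to\mathbb R$ satisfy*

$$
g[i,j]=3x[i,j]\,y[i,j]-2x[i,j]^3\qquad(i\ne j). \tag{3.2}
$$

*Then either $x$ is a polynomial of degree at most two, or there are $i^*\in J$ and $c\neq0$ such that $x_i$ and $y_i-c/(i-i^*)$ are affine on $J\setminus\{i^*\}$.*

*Proof.* Put $\Gamma(t,x,y,g)=t^2g-3txy+2x^3$ and $\pi_i=(i,x_i,y_i,g_i)$. Then (3.2) says that $\Gamma(\pi_i-\pi_j)=0$. For $E\subset\mathbb R^4$ let

$$
E^\circ=\{\pi:\Gamma(\pi-\pi')=0\text{ for all }\pi'\in E\}.
$$

Take $E=\{\pi_i:i\in J\}$ and $V=E^{\circ\circ}$. Since $\Gamma$ is odd and $E\subset E^\circ$, we have $E\subset V\subset E^\circ$. Hence $\Gamma$ vanishes on all differences of points of $V$.

By Milnor (1964), a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^{N-1}$ connected components. So $V$ has at most $375$ components, and two of the $\pi_i$ lie in the same one. They are joined in $V$ by a semialgebraic path, which is piecewise analytic (Bochnak, Coste and Roy, 1998, Chapters 2 and 8). The first coordinate is not constant on this path. Therefore $V$ contains an analytic arc $\pi(t)=(t,x(t),y(t),g(t))$, with $t$ in an open interval.

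Let $s=x'$ and $\sigma=y'-s^2$. Letting two points of the arc merge gives $g'=s^3+3s\sigma$. If a bar denotes the average over a subinterval, the equation $\Gamma=0$ for its endpoints becomes

$$
\overline{(s-\bar s)^3}+3\,\overline{(s-\bar s)(\sigma-\bar\sigma)}=0.
$$

On $[t-h,t+h]$, the first term is $\frac2{15}s'^2s''h^4+O(h^5)$ and the second is $s'\sigma'h^2+O(h^3)$. Thus $s'\sigma'\equiv0$.

Suppose first that $s$ is not constant. Then $\sigma$ is constant, the second term vanishes, and $s''\equiv0$. So $\pi(t)$ is polynomial and $x(t)$ is quadratic. The identity $\Gamma(\pi(t)-\pi_i)=0$ extends to all real $t$. At $t=i$ it gives $x_i=x(i)$, which is the first alternative.

Suppose next that $s$ is constant. The linear map

$$
(t,x,y,g)\mapsto(t,\ x-st,\ y-2sx+s^2t,\ g-3sy+3s^2x-s^3t)
$$

preserves $\Gamma$, by the translation invariance of a third central moment. It also preserves both alternatives of the lemma. After this map and a translation, the arc is $(t,0,y(t),0)$, and

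$$
-(t-i)^2g_i+3(t-i)x_i\{y(t)-y_i\}-2x_i^3=0\qquad(i\in J).
$$

If $x_i=0$, then $g_i=0$. If $x_i\ne0$, then $y(t)-2x_i^2/\{3(t-i)\}$ is affine, which can happen for at most one index $i^*$. If there is no such index, the first alternative holds. Otherwise, for $i\ne i^*$, the equation $\Gamma(\pi_i-\pi_{i^*})=0$ is the last display for the index $i^*$, with $(t,y(t))$ replaced by $(i,y_i)$. This gives the second alternative with $c=2x_{i^*}^2/3$. ∎

Now fix a grid $\mathcal G$, an integer $M\ge376$ and $I=\{0,\dots,M\}$. Constants may depend on $C$, $\mathcal G$ and $M$. For small $\delta$, a *$(\delta,r)$-array* consists of functions $S:I\to\mathbb R^4$ and $G^w:I\to\mathbb R$, $w\in\mathcal G$, such that for all $i\neq j$,

$$
|S[i,j]-(u_1,u_2,v_1,v_2)|\le\delta,\qquad |G^w[i,j]-C(S^w[i,j])|\le r. \tag{3.3}
$$

In Section 4, $S$ and $G^w$ will be partial sums of marginal and joint indicators.

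For $i<j<k$, the relations (3.1) and (3.3) bound the absolute value of $\vartheta C(S^w[i,j])+(1-\vartheta)C(S^w[j,k])-C(S^w[i,k])$ by $2r$. The error formula for linear interpolation then gives a point $\bar w$ between $S^w[i,j]$ and $S^w[j,k]$ with

$$
\big|Q_{\bar w}\big(S^w[j,k]-S^w[i,j]\big)\big|\le Kr. \tag{3.4}
$$

For $J\subset I$ define

$$
\varepsilon(J)=\min_{\ell\text{ affine}}\ \max_{i\in J}|S_i-\ell(i)|,\qquad \nu=\min_{i\in I}\varepsilon(I\setminus\{i\}).
$$

**Lemma 3.2.** *Let $\mathcal G$ be 3-rigid and let $J\subset I$ have at least 376 elements. Consider a sequence of $(\delta,r)$-arrays with $\delta\to0$, $\varepsilon=\varepsilon(J)>0$ and $r=o(\varepsilon^3)$. Fix distinct $i_0,i_1\in J$. Let $\tilde S$ be $S$ minus its affine interpolant at $i_0,i_1$, and let $B^w$ be the Hessian bilinear form of $C$ at $S^w[i_0,i_1]$. Along a subsequence the following hold.*

1. *$B^w(\tilde S_i^w,\tilde S_j^w)=O(\varepsilon^3)$ for $i,j\in J$ and $w\in\mathcal G$.*
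2. *$\tilde S_i/\varepsilon\to x_iA$ on $J$, where $A\in\mathbb R^4$ has no zero coordinate and $x$ is not affine. Either $x$ is quadratic, or it is affine off a single point $i^*$.*
3. *In the latter case, there are $w\in\mathcal G$ and bases $(e,f)$ of $B^w$-null vectors with $B^w(e,f)=1$, converging to a basis of $\mathbb R^2$, with the following property. If $\tilde S_i^w=\xi_ie+\zeta_if$, then on $J\setminus\{i^*\}$ the ratio $\zeta_i/\varepsilon^2$ converges to $c/(i-i^*)$ plus an affine function, where $c\ne0$.*

*Proof.* We have $\varepsilon\le\max_J|\tilde S|\le K\varepsilon\to0$. Expand $C$ at $S^w[i_0,i_1]$. Subtracting from $G^w$ an affine function and a linear function of $\tilde S^w$, we obtain $\tilde G^w$ with $\tilde G^w_{i_0}=0$ and

$$
\tilde G^w[i,j]=\tfrac12B^w(\tilde S^w[i,j],\tilde S^w[i,j])+\tfrac16T_w(\tilde S^w[i,j])+o(\varepsilon^3) \tag{3.5}
$$

for distinct $i,j\in J$. Put $p_i=\tilde S^w_i/(i-i_0)$ for $i\neq i_0$. Applying (3.1) with $j=i_0$ to (3.5) gives $B^w(p_i-p_k,p_i-p_k)=O(\varepsilon^3)$. Since $p_{i_1}=0$, polarization proves 1.

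Pass to a subsequence along which $\tilde S/\varepsilon$ converges on $J$. The limit is nonzero and vanishes at $i_0,i_1$, so it is not affine. By 1, its $w$-components all lie on one null line of $Q_w$, and this line is not a coordinate axis. The four coordinate functions of the limit are therefore nonzero multiples of one another. So the limit is $x_iA$, with $Q_w(A^w)=0$ for all $w$.

By 3-rigidity, $\tau=T_w(A^w)\neq0$ for some $w$. As $Q_w$ is indefinite, we can choose bases $(e,f)$ as in 3 with $e\to A^w$. Then $\xi_i/\varepsilon\to x_i$, and 1 reads

$$
\xi_i\zeta_j+\xi_j\zeta_i=O(\varepsilon^3).
$$

Taking $i=j$ with $x_j\neq0$ gives $\zeta_j=O(\varepsilon^2)$. Keeping this $j$ then gives $\zeta_i=O(\varepsilon^2)$ for every $i\in J$. By (3.5), $\tilde G^w_i=O(\varepsilon^3)$. Along a further subsequence the limits

$$
y_i=-\frac4\tau\lim\frac{\zeta_i}{\varepsilon^2},\qquad g_i=-\frac{12}\tau\lim\frac{\tilde G^w_i}{\varepsilon^3}
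$$

exist, and (3.5) turns into (3.2). Lemma 3.1 now gives 2 and 3. ∎

**Proposition 3.3.** *Let $\mathcal G$ be $m$-rigid, $m\in\{2,3\}$. There are $\delta>0$ and $K$ such that every $(\delta,r)$-array satisfies at least one of the following:*

*(a) $\nu\le Kr^{1/m}$;*

*(b) there is $\beta\in\mathbb R^4$ with $|\Delta^2S_i-\beta|\le|\beta|/10$ for $0\le i\le M-2$.*

*Proof.* Let $m=2$. By compactness, $\max_w|Q_w(A^w)|\ge c|A|^2$ for some $c>0$. For small $\delta$, (3.4) then gives $|\Delta^2S_i|^2\le Kr$ for all $i$, and (a) follows.

Let $m=3$ and suppose that the assertion fails. Then there is a sequence of arrays violating (b), with $\delta\to0$, $\nu>0$ and $r=o(\nu^3)$. Apply Lemma 3.2 with $J=I$ and $\varepsilon=\varepsilon(I)\ge\nu$. If $x$ were quadratic, (b) would eventually hold. Hence $x$ is affine off a single point $i^*$. Changing $i_0,i_1$ alters $\tilde S$ only by an affine function. We may therefore repeat the application with $i_0,i_1\neq i^*$, and obtain the same $i^*$. Let $w,e,f,\xi,\zeta$ be as in part 3 of the lemma.

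Put $J'=I\setminus\{i^*\}$ and $\varepsilon'=\varepsilon(J')$, so that $\nu\le\varepsilon'=o(\varepsilon)$. Apply the lemma to $J'$ with the same $i_0,i_1$. This leaves $\tilde S$ and $B^w$ unchanged, and yields a limit $\tilde S_i/\varepsilon'\to x_i'A'$ on $J'$. It also gives

$$
\xi_i\zeta_j+\xi_j\zeta_i=O(\varepsilon'^3)\qquad(i,j\in J').
$$

On $J'$ all the $\zeta_i$ are $O(\varepsilon^2)$, and at least one has exact order $\varepsilon^2$. As in the preceding proof, it follows that $\xi_i=O(\varepsilon'^3/\varepsilon^2)=o(\varepsilon')$ on $J'$. Thus $\zeta_if/\varepsilon'\to x'_iA'^w$, and $x'$ is a nonzero multiple of $\lim\zeta/\varepsilon^2$.

So $x'$ is a nonzero multiple of $1/(i-i^*)$ plus an affine function. Such a function agrees with a polynomial of degree at most two at no more than three points. This contradicts part 2 of Lemma 3.2 for $J'$. ∎

## 4 The cube law

**Theorem 4.1.** *Assume Conditions 2.1 and 2.2, and let $m=m(C)\le3$. Let $\mathcal K\subset\mathcal A$ be compact and put*

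$$
E_n=\sup_{u\in\mathcal K}|D_{n,1}(u)-u|.
$$

*Let $(\alpha_n)$ be a positive, regularly varying sequence with negative index.*

*(i) If $\mathbf E\|C_n-C\|^q=O(\alpha_n^{mq})$ for some $q>0$, then $E_n=O_P(\alpha_n)$.*

*(ii) If $\|D_{n,j}-\mathrm{id}\|=O_P(\alpha_n)$ for $j=1,2$, and $\|C_n-C\|=o_P(\alpha_n^m)$, then $E_n=o_P(\alpha_n)$.*

*The same statements hold with the two coordinates interchanged.*

*Proof.* By compactness it suffices to treat a small closed interval $\mathcal K$ around a given $u_0\in\mathcal A$. Proposition 2.3 provides a grid that is 2-rigid or $m$-rigid and has $C_{uu}(u_0,v_1)\ne0$. Take $\mathcal K$ so small that $C_{uu}\neq0$ on $\mathcal K\times\{v_1\}$.

Fix $M\ge376$ and take $\delta$ from Proposition 3.3. Decrease $\delta$ so that the closed $\delta$-neighbourhood of $\mathcal K\times\{v_1\}$ lies in $(0,1)^2$ and contains no zero of $C_{uu}$. For $N\geq1$ put

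$$
r_N=\max_{0\le i<j\le M}\|C_{iN:jN}-C\|,\qquad 
\delta_N=\max_{0\le i<M}\ \max_{j=1,2}\|D_{iN:(i+1)N,j}-\mathrm{id}\|.
$$

By the Glivenko–Cantelli theorem for ergodic sequences, $\delta_N\to0$ almost surely. So the event $\Omega_n=\{\delta_N\le\delta\text{ for all }N\ge n\}$ has probability tending to one. On $\Omega_n$, for $N\ge n$, identity (2.1) shows that

$$
S^N_i=i\big(D_{iN,1}(u_1),D_{iN,1}(u_2),D_{iN,2}(v_1),D_{iN,2}(v_2)\big),\qquad G_i^w=iD_{iN}(w),
$$

with value zero at $i=0$, form a $(\delta,r_N)$-array. Let $\nu_N$ be its value of $\nu$. Since $r_N\le1$, Proposition 3.3 holds with exponent $1/m$ for either type of grid. Steps 1 and 2 take place on $\Omega_n$.

*Step 1: summation over scales.* Let $\lambda_N=\min_{0\le i\le3}|\Delta^2S_i^N|$, so that $\lambda_N\le2\delta_N$. One of the triples $\{0,1,2\}$ and $\{3,4,5\}$ avoids any given index, so also $\lambda_N\le4\nu_N$. In case (b) of Proposition 3.3, the identity

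$$
\Delta^2S_i^{2N}=\tfrac12\big(\Delta^2S^N_{2i}+2\Delta^2S^N_{2i+1}+\Delta^2S^N_{2i+2}\big)
$$

gives $\lambda_{2N}\ge1.8|\beta|$, while $0.9|\beta|\le\lambda_N\le1.1|\beta|$ and $\nu_N\le K|\beta|$. Hence, in both cases,

$$
\lambda_N\le Kr_N^{1/m}+\tfrac23\lambda_{2N},\qquad \nu_N\le K(r_N^{1/m}+\lambda_N).
$$

Summing over $N=2^ln$ gives, with $K$ independent of $n$ and $k$,

$$
\sum_{l=0}^k\nu_{2^ln}\le KW_{n,k},\qquad W_{n,k}=\sum_{l=0}^kr_{2^ln}^{1/m}+\delta_{2^kn}. \tag{4.1}
$$

*Step 2: comparison of windows.* At each scale $N$, choose an index attaining the minimum that defines $\nu_N$, and call the other indices regular. Call the window $iN:jN$ regular at scale $N$ if $i$ and $j$ are regular.

Take two adjacent regular windows and $u\in\mathcal K$. Let $a$ be the difference of their first empirical margins at $u$, and $b$ the difference of their second empirical margins at $v_1$. Then $|b|\le4\nu_N$. The argument for (3.4) applies at the point $(u,v_1)$. Because $C_{uu}$ is bounded away from zero nearby, it gives $a^2\le K(r_N+|ab|+b^2)$. Therefore

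$$
|a|\le K(\nu_N+r_N^{1/2}).
$$

By (3.1), this bound holds for any two regular windows with a common endpoint. With a larger $K$, it then holds for any two regular windows at scale $N$.

At least two indices $i\in\{0,1,2,3\}$ are such that $i$ is regular at scale $2N$ and $2i$ is regular at scale $N$. So consecutive scales share a regular window. At scale $2^kn$, the margins of all windows are within $\delta_{2^kn}$ of the identity. Chaining through the scales and using (4.1), we obtain

$$
\sup_{u\in\mathcal K}|D_{in:(i+1)n,1}(u)-u|\le KW_{n,k} \tag{4.2}
$$

for all but at most two of the indices $0\le i<M$. The exceptional indices do not depend on $k$. So (4.2) also holds for $k=\infty$, with $W_{n,\infty}=\sum_{l\ge0}r_{2^ln}^{1/m}$.

*Step 3: stationarity.* For each $i$, the left side of (4.2) has the law of $E_n$. Taking the expected number of indices for which it exceeds $x$, we get

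$$
\mathbf P(E_n>x)\le\frac2M+\mathbf P(\Omega_n^c)+\mathbf P(KW_{n,k}>x),\qquad 0\le k\le\infty. \tag{4.3}
$$

For (i) we may assume $q\le1/m$, by Jensen's inequality. Stationarity gives $\mathbf E\,r_N^q=O(\alpha_N^{mq})$. Subadditivity and Potter's bounds give

$$
\mathbf E\,W_{n,\infty}^{mq}\le\sum_{l\ge0}\mathbf E\,r_{2^ln}^q=O(\alpha_n^{mq}).
$$

By (4.3), $\lim_{y\to\infty}\limsup_n\mathbf P(E_n>y\alpha_n)\le2/M$. Since $M$ is arbitrary, (i) follows.

For (ii), fix $y>0$. For fixed $k$, the sum in $W_{n,k}$ is $o_P(\alpha_n)$. The sequence $\delta_N/\alpha_N$ is tight, and $\lim_k\lim_n\alpha_{2^kn}/\alpha_n=0$. Taking $x=y\alpha_n$ in (4.3) and letting $n$, then $k$, then $M$ tend to infinity proves (ii). ∎

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $\|D_{n,j}-\mathrm{id}\|=O_P(\alpha_n)$ for $j=1,2$. Suppose also that $\alpha_n^{-1}(D_{n,1}-\mathrm{id})$ converges weakly to a continuous process that is not almost surely zero. Then $\|C_n-C\|$ is not $o_P(\alpha_n^{m(C)})$. In particular, it is not $o_P(\alpha_n^3)$.*

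*Proof.* Otherwise Theorem 4.1(ii) would make the limit process vanish on the dense set $\mathcal A$. ∎

**Remark 4.3.** Under Gaussian subordination with memory parameter $d$, let $h$ be the smaller marginal Hermite rank, and suppose that $h(1-2d)<1$. The marginal limit theorems (Dehling and Taqqu, 1989; Simayi, 2018, Section 3) have $\alpha_n$ of index $-h(1/2-d)$. So $\sqrt n$-consistency of $C_n$ requires $m(C)\,h\,(1-2d)\ge1$, whatever the subordinating function. In higher dimensions the results apply to each pair of coordinates that satisfies Condition 2.2.

**Remark 4.4.** The independence copula has to be excluded. Suppose that the second coordinate is i.i.d. and independent of the whole first coordinate process, and that there are no ties. Then $C_n$ has the same law as for an i.i.d. sample, however long the memory of the first coordinate.

## 5 Sharpness of the exponents

**Condition 5.1.** The sequence $(\eta_t)$ is stationary Gaussian with mean zero, variance one and autocovariance $\gamma(k)\sim L(k)k^{2d-1}$, where $0<d<1/2$ and $L$ is positive and slowly varying.

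In this section $\alpha_n=\{L(n)n^{2d-1}\}^{1/2}$. Let $H_j$ be the Hermite polynomials and $Y_{n,j}=n^{-1}\sum_{t\le n}H_j(\eta_t)$. Then $\mathbf EY_{n,j}^2=j!\,n^{-2}\sum_{s,t\le n}\gamma(s-t)^j$. This is $O(\alpha_n^{2j})$, $O(n^{-1+o(1)})$ or $O(n^{-1})$ according as $j(1-2d)$ is less than, equal to or greater than one.

For $d>1/3$, the non-central limit theorem (Dobrushin and Major, 1979; Taqqu, 1979; for the joint form, Bai and Taqqu, 2013) gives

$$
\left(\frac{\lfloor nz\rfloor Y_{\lfloor nz\rfloor,j}}{n\alpha_n^j}\right)_{j=1,2,3}\rightsquigarrow(\mathbb Z_1(z),\mathbb Z_2(z),\mathbb Z_3(z)) \tag{5.1}
$$

in the supremum norm on $[0,1]$. Here $\mathbb Z_j$ is a multiple of the Hermite process of order $j$, and all three are built from the same white noise.

### 5.1 Weak convergence at the cubic rate

Let $0<|\rho|<1$ and let $\Sigma$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. Write $\Phi_\rho$ and $\varphi_\rho$ for the distribution function and density of $N(0,\Sigma)$, and $\Phi,\phi$ for those of $N(0,1)$. Choose $\mu=(\mu_1,\mu_2)'$ with

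$$
0<\mu_1^2+\mu_2^2<1,\qquad 2\mu_1\mu_2=\rho(\mu_1^2+\mu_2^2). \tag{5.2}
$$

Then $\mu'\Sigma^{-1}\mu=\mu_1^2+\mu_2^2<1$, so $\Sigma-\mu\mu'$ is positive definite. Let $\boldsymbol\xi_t$ be i.i.d. $N(0,\Sigma-\mu\mu')$, independent of $(\eta_t)$, and set

$$
\mathbf X_t=\mu\eta_t+\boldsymbol\xi_t. \tag{5.3}
$$

This sequence satisfies Conditions 2.1 and 2.2, and $C$ is the Gaussian copula with parameter $\rho$.

Let $F_n$ be its empirical distribution function, and let $\partial=\mu_1\partial_1+\mu_2\partial_2$. Define

$$
R_n=F_n-\sum_{j=0}^3\frac{Y_{n,j}}{j!}(-\partial)^j\Phi_\rho,\qquad \omega_n=\max_{1\le j\le3}|Y_{n,j}|^{1/j},
$$

$$
\kappa_n=Y_{n,3}-3Y_{n,1}Y_{n,2}+2Y_{n,1}^3,\qquad 
\Lambda(\mathbf u)=\frac{(1-\rho^2)\mu_1\mu_2}{6}\,(\partial\varphi_\rho)\big(\Phi^{-1}(u_1),\Phi^{-1}(u_2)\big),
$$

with $\Lambda=0$ on the boundary of the square. The variable $\kappa_n$ is the third central sample moment of $\eta_1,\dots,\eta_n$.

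We use the following standard bound for partial sums $V_k$ of a stationary sequence in a normed space. It follows by splitting $\{1,\dots,k\}$ into dyadic blocks:

$$
\Big(\mathbf E\max_{k\le n}\|V_k\|^p\Big)^{1/p}\le\sum_{2^i\le n}\big(n2^{-i}\,\mathbf E\|V_{2^i}\|^p\big)^{1/p},\qquad p\geq1. \tag{5.4}
$$

**Lemma 5.2.** *If $d<3/8$, then $\mathbf E\|R_n\|=O(n^{-1/2})$. For every $d$ and every $H>\max(1/2,4d-1)$, we have $\mathbf E\max_{k\le n}k\|R_k\|=O(n^H)$.*

*Proof.* Write $R_n=R_n'+R_n''$ with $R_n'=F_n-\mathbf E(F_n\mid\eta)$. Given $\eta$, the observations are independent. Symmetrization and the entropy bound for the Vapnik–Chervonenkis class of quadrants give $\mathbf E\|R_n'\|^2\le K/n$ (van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.14).

Let $\psi$ be the density of $\boldsymbol\xi_t$. The Hermite coefficients of $\eta\mapsto\psi(\mathbf x-\mu\eta)$ are $(-\partial)^j\varphi_\rho(\mathbf x)$. Let $g(\mathbf x,\cdot)$ be this function with its components of order at most three removed. Then $R_n''$ is the distribution function of the signed density $n^{-1}\sum_tg(\mathbf x,\eta_t)$, and $\mathbf E\,g(\mathbf x,\eta_t)^2\le\|\psi\|\varphi_\rho(\mathbf x)$. By Minkowski's inequality,

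$$
\big(\mathbf E\|nR_n''\|^2\big)^{1/2}\le\Big(\sum_{s,t\le n}\gamma(s-t)^4\Big)^{1/2}\int\{\|\psi\|\varphi_\rho(\mathbf x)\}^{1/2}\,\mathrm d\mathbf x.
$$

The right side is $O(n^H)$, and it is $O(n^{1/2})$ if $d<3/8$. The maximal bound follows from (5.4) with $p=2$. ∎

**Lemma 5.3.** *Almost surely, for all $n$,*

$$
\|C_n-C-\kappa_n\Lambda\|\le Ke_n,\qquad e_n=\omega_n^4+\|R_n\|+n^{-1}.
$$

*Proof.* The left side is at most $1+K\omega_n^3$, so we may assume that $\omega_n$ is below a small constant. All error terms below are uniform.

Put $c_1=Y_{n,1}$ and $c_2=Y_{n,2}-Y_{n,1}^2$. Let $\Psi$ be the distribution function of $N(c_1\mu,\Sigma+c_2\mu\mu')$. Its derivatives in $c_1$ and $c_2$ are $-\partial\Psi$ and $\frac12\partial^2\Psi$. Taylor's formula in $(c_1,c_2)$ therefore gives

$$
F_n=\Psi-\frac{\kappa_n}6\,\partial^3\Phi_\rho+O(e_n).
$$

By (5.2), the correlation coefficient of $\Psi$ is

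$$
\frac{\rho+c_2\mu_1\mu_2}{\{(1+c_2\mu_1^2)(1+c_2\mu_2^2)\}^{1/2}}=\rho+O(c_2^2).
$$

Substitute $x_j=c_1\mu_j+(1+c_2\mu_j^2)^{1/2}y_j$. Since $(1+|y_j|)\,\partial_j\partial^3\Phi_\rho(\mathbf y)$ is bounded, we obtain

$$
F_n(\mathbf x)=\Phi_\rho(\mathbf y)-\frac{\kappa_n}6\,\partial^3\Phi_\rho(\mathbf y)+O(e_n).
$$

Letting one coordinate tend to infinity gives $F_{n,j}(x_j)=\Phi(y_j)-\frac16\kappa_n\mu_j^3H_2(y_j)\phi(y_j)+O(e_n)$.

Let $s_j=\Phi^{-1}(u_j)$, and suppose first that $|\mathbf s|\le\omega_n^{-1/4}$. Make the Cornish–Fisher choice $y_j=s_j+\frac16\kappa_n\mu_j^3H_2(s_j)$. Then $|\mathbf y-\mathbf s|=O(\omega_n^{5/2})$. Hence $F_{n,j}(x_j)=u_j+O(e_n)$ and

$$
F_n(\mathbf x)=C(\mathbf u)+\frac{\kappa_n}6\Big[\sum_{j=1}^2\mu_j^3H_2(s_j)\,\partial_j\Phi_\rho(\mathbf s)-\partial^3\Phi_\rho(\mathbf s)\Big]+O(e_n).
$$

To evaluate the bracket, use

$$
\partial_j^3\Phi_\rho=H_2(s_j)\,\partial_j\Phi_\rho+\rho(s_j\varphi_\rho-\partial_j\varphi_\rho),\qquad \mathbf s\,\varphi_\rho=-\Sigma\nabla\varphi_\rho.
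$$

The bracket becomes a linear combination of $\partial_1\varphi_\rho$ and $\partial_2\varphi_\rho$. By (5.2), the first coefficient is

$$
2\rho\mu_1^3-3\mu_1^2\mu_2+\rho^2\mu_2^3=(1-\rho^2)\mu_1^2\mu_2,
$$

and the second follows by symmetry. So the bracket equals $6\Lambda(\mathbf u)$.

There are almost surely no ties, so

$$
|C_n(\mathbf u)-C_n(\mathbf u')|\le2|\mathbf u-\mathbf u'|+2/n. \tag{5.5}
$$

Together with (2.1), this proves the bound when $|\mathbf s|\le\omega_n^{-1/4}$. Any other $\mathbf u$ is within $O(\omega_n^4)$ of a point with $|\mathbf s|=\omega_n^{-1/4}$, and $\Lambda=O(\omega_n)$ at both points. The bound extends to such $\mathbf u$ by (5.5) and the Lipschitz continuity of $C$. ∎

**Theorem 5.4.** *Assume Condition 5.1, and let $\mathbf X_t$ be given by (5.2) and (5.3).*

*(i) For $j=1,2$, the process $\alpha_n^{-1}(D_{n,j}-\mathrm{id})$ converges weakly to $-\mu_jZ\,\phi\circ\Phi^{-1}$, where $Z$ is a nondegenerate normal variable.*

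*(ii) If $d<1/3$, then $\mathbf E\|C_n-C\|=O(n^{-1/2})$.*

*(iii) If $d>1/3$, then $\mathbf E\|C_n-C\|=O(\alpha_n^3)$. With $q_n=n\alpha_n^3$, the process (1.1) satisfies*

$$
\mathbb C_{\lfloor nz\rfloor}(\mathbf u)\rightsquigarrow\Lambda(\mathbf u)\left\{\mathbb Z_3(z)-\frac{3\,\mathbb Z_1(z)\mathbb Z_2(z)}{z}+\frac{2\,\mathbb Z_1(z)^3}{z^2}\right\}
$$

*in $\ell^\infty([0,1]^3)$, where both sides are zero at $z=0$. The limit at $z=1$ is not almost surely zero.*

*Proof.* (i) By the definition of $R_n$ and Lemma 5.2,

$$
\|D_{n,j}-\mathrm{id}+\mu_jY_{n,1}\,\phi\circ\Phi^{-1}\|\le K(|Y_{n,2}|+|Y_{n,3}|)+\|R_n\|=o_P(\alpha_n).
$$

The variable $Y_{n,1}/\alpha_n$ is centred normal, and its variance has a positive limit.

(ii) Here $\mathbf E\omega_n^4\le\mathbf EY_{n,1}^4+\mathbf EY_{n,2}^2+(\mathbf EY_{n,3}^2)^{2/3}=O(n^{-2/3})$. Hence $\mathbf E|\kappa_n|\le6\,\mathbf E\omega_n^3=O(n^{-1/2})$, and Lemmas 5.2 and 5.3 apply.

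(iii) Apply (5.4) to $kY_{k,j}$, with $p=4$ for $j=1$ and $p=2$ for $j=2,3$. Each sequence $n\alpha_n^j$, $j\le3$, has index greater than $1/2$, so the right side of (5.4) is $O(n\alpha_n^j)$. It follows that $\mathbf E\max_{n/2<k\le n}\omega_k^4=O(\alpha_n^4)$. The sequences $n\alpha_n^3$ and $n\alpha_n^4$ have positive index, so summation over dyadic ranges gives

$$
\mathbf E\max_{k\le n}k\,\omega_k^p=O(n\alpha_n^p),\qquad p=3,4. \tag{5.6}
$$

Choose $H<3d-1/2$ in Lemma 5.2. Then Lemma 5.3 and (5.6) yield

$$
\mathbf E\max_{k\le n}k\,\|C_k-C-\kappa_k\Lambda\|=o(q_n).
$$

This proves the moment bound, and reduces the limit theorem to one for $\lfloor nz\rfloor\kappa_{\lfloor nz\rfloor}/q_n$.

On each interval $[z_0,1]$ with $z_0>0$, that process converges to the expression in braces, by (5.1) and the continuous mapping theorem. By (5.6), its expected supremum over $[0,z_0]$ has upper limit at most $Kz_0^{3d-1/2}$. By Fatou's lemma the limit process obeys the same bound, and so it is continuous at zero. Letting $z_0\to0$ proves the convergence. The last assertion follows from (i) and Corollary 4.2. ∎

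**Remark 5.5.** The sample mean of $\eta$ translates the data, and under (5.2) its sample variance, to first order, only rescales the two coordinates. Ranks ignore both effects, so the sample skewness gives the leading term. Like other cancellations of Hermite coefficients, this one is unstable under perturbation of the model; compare Bai and Taqqu (2018). Theorem 4.1 shows that no other choice of serial dependence can cancel a further order.

### 5.2 The square law for Clayton copulas

**Proposition 5.6.** *Let $C(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ with $\theta>0$. Then $m(C)=2$. Moreover, for each sequence $(\eta_t)$ satisfying Condition 5.1, there is a sequence with copula $C$ that satisfies the hypotheses of Corollary 4.2 and has $\mathbf E\|C_n-C\|=O(\alpha_n^2+n^{-1/2})$.*

*Proof.* Put $s=1-u^\theta$ and $t=1-v^\theta$. Differentiation shows that $Q_{(u,v)}(ux,vy)$ is a nonzero multiple of $tx^2-2xy+sy^2$. A solution of (2.2) must therefore satisfy

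$$
\frac{s\,u\,b(v)}{v\,a(u)}=1\pm\sqrt{1-st}.
$$

A smooth positive function of $st$ that factors into a function of $s$ and a function of $t$ is a constant times a power. The right side is not of this form on any open set. Hence $m(C)=2$.

The density is $c=(1+\theta)C^{1+2\theta}(uv)^{-1-\theta}$. Since $C\le u$, the derivative $\partial_u\log c$ is bounded when $u$ is bounded away from zero, and hence so is $C_{uu}$. Choose a smooth function $\chi\not\equiv0$ with compact support in $(0,1)$ and with $\|\chi\|+\|\chi'\|$ small. Then $C\pm\chi(u)C_u$ are distribution functions with densities.

Given $\eta$, let the $\mathbf U_t$ be independent with distribution functions $C+\operatorname{sign}(\eta_t)\chi C_u$. This sequence is stationary and ergodic, with copula $C$. Let $\bar s_n$ be the mean of the first $n$ signs. The sign function has Hermite rank one, so $\mathbf E\bar s_n^2=O(\alpha_n^2)$ and $\bar s_n/\alpha_n$ has a nondegenerate normal limit.

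As in Lemma 5.2, $D_n=C+\bar s_n\chi C_u+R_n'$ with $\mathbf E\|R_n'\|=O(n^{-1/2})$. This gives the assertions about the margins. It also gives

$$
D_n(u,v)=C(u+\bar s_n\chi(u),v)+O(\bar s_n^2+\|R_n'\|).
$$

The map $u\mapsto u+\bar s_n\chi(u)$ is a bijection of $[0,1]$. So (2.1) and (5.5) yield $\|C_n-C\|\le K(\bar s_n^2+\|R_n'\|+n^{-1})$. ∎

## 6 Conclusion

For a stationary ergodic sequence with an analytic copula other than independence, the empirical copula cannot converge faster than the cube of the marginal rate. If (2.2) has no solution, it cannot converge faster than the square. The cube is attained for Gaussian copulas and the square for Clayton copulas.

Three questions remain open. We have not classified the copulas that solve (2.2), or shown that the cubic rate is attained for each of them. We have not identified the limit law of the model (5.3) for $d\le1/3$. Finally, analyticity serves to produce a rigid grid, after which three continuous derivatives suffice, and it would be useful to know which nonanalytic copulas have such a grid.
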